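# The Critical Wasserstein Order for Discretizing Many Independent Gaussian Variables

Claude

*Autonomous unpublished manuscript*

Scenarios for stochastic programs are often chosen by minimizing a Wasserstein distance of order $r$ built on the $r$-norm. Löhndorf and Wozabal conjecture that high orders improve policies in high dimension by dispersing the nodes. We determine how far this effect goes for $d$ independent, identically distributed, symmetric coordinates with a density. For bounded coordinates, stationary points need exponentially many nodes to move a fixed share of the marginal mass away from the mean, uniformly in $r$. For standard normal coordinates and $N$ nodes with $L=\ln(d/\ln N)\to\infty$, the order $r=2L+x(2L)^{3/4}$, with fixed $x\ge0$, lets typical coordinates reach distance $x^2/8$ from the mean and no farther. As $d\to\infty$, a two-node stationary point of suitable order therefore solves a given non-median newsvendor problem that requires exponentially many nodes at every fixed order. We also analyze the quasi-Newton algorithm of Löhndorf and Wozabal for Gaussian input and fixed $N$. At fixed order, all nodes but one stay idle for a time that is exponential in $d$ for $r<3$ and subexponential for $r\ge3$. For growing orders and a fixed number of iterations, the output collapses to one scenario exactly when $r\le(2+o(1))\ln d$.

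*Key words:* stochastic programming, scenario generation, optimal quantization, stochastic approximation, phase transition

## 1. Introduction

Most stochastic programs can be solved only after their distribution has been replaced by finitely many scenarios. A principled choice minimizes a Wasserstein distance to the true distribution (Graf and Luschgy 2000). Applied at every stage, this step yields the nodes of a scenario lattice (Bally and Pagès 2003). The order $r$ of the distance is left to the user and is customarily set to two.

Löhndorf and Wozabal (preprint), henceforth LW, take the $r$-th power of the $r$-norm as transport cost. They propose a quasi-Newton algorithm whose guarantee is that its limit points are stationary, and they run it with orders up to 16. High orders often give smaller optimality gaps when the dimension is large or the nodes are few. LW conjecture that a wider dispersion of the nodes is the cause, and they leave the role of $r$ as an open question.

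Existing quantization theory does not answer it. For $r=2$ and a standard normal vector, the rate-distortion bound implies that a stationary discretization with $N$ nodes retains total variance at most $2\ln N$ out of $d$ (see Cover and Thomas 2006). Löhndorf (2016) finds empirically that methods based on probability metrics perform poorly on high-dimensional newsvendor problems. For fixed $d$ and $N\to\infty$, optimal nodes are spread like a normal distribution with variance $1+r/d$ (Graf and Luschgy 2000, Sagna 2007), which suggests that $r$ matters only when it is comparable to $d$. Pronzato and Zhigljavsky (2026) treat moderate $N$ in high dimension, but for random quantizers and powers of the Euclidean norm. We know of no earlier result on $r$-norm quantizers whose order grows with the dimension.

For $r=2$, the algorithm of LW is the online k-means method of MacQueen (1967). Related failures are familiar as dead units in competitive learning (Rumelhart and Zipser 1985) and as unequal Voronoi cells, or hubs, in high dimension (Newman and Rinott 1985, Radovanović et al. 2010). Lederman et al. (2026) prove that Lloyd's algorithm stalls on noisy high-dimensional data. The passage from a law of large numbers to stable limits for sums of large powers is due to Schlather (2001) and Ben Arous et al. (2005). That mechanism underlies the leading term $2\ln d$ below.

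In Section 2, we bound the dispersion of every stationary point, and hence of every optimal discretization. For bounded coordinates, no order avoids an exponential number of nodes. For Gaussian coordinates, the critical order is $2\ln(d/\ln N)$. We find the exact limiting dispersion in the critical window and construct stationary points that attain it. The best newsvendor gap among stationary points falls to zero across this window, which proves a precise form of the conjecture.

In Section 3, we study what the algorithm delivers for Gaussian input and a fixed number of nodes. For fixed $r$, we determine the logarithm of the time during which only one node learns, up to constant factors. For growing $r$ and a fixed number of iterations, we identify the limit law of the node probabilities. In that regime, the gap averaged over critical fractiles is asymptotically no smaller than that of Monte Carlo sampling.

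*Notation:* We write $[N]=\{1,\dots,N\}$, $y_+=\max(y,0)$, and $\psi(z)=\operatorname{sign}(z)|z|^{r-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathbf 1$ is a vector of ones. The positive constants $c,C$ may change from line to line and never depend on $d$. *With high probability* means with probability tending to one as $d\to\infty$.

## 2. Stationary Discretizations in High Dimensions

Section 2.1 defines dispersion and relates it to optimality gaps. Section 2.2 proves a lower bound on the number of nodes, and Section 2.3 shows that it is sharp in the Gaussian case.

### 2.1. Dispersion and the Newsvendor Problem

**Assumption 1.** *The order satisfies $r\ge2$. The coordinates of $\xi=(\xi_1,\dots,\xi_d)$ are independent copies of a symmetric random variable $X$ that has a density and finite moments of all orders.*

Distinct centers $a_1,\dots,a_N\in\mathbb R^d$ define Voronoi cells $\Gamma_1,\dots,\Gamma_N$ in the $r$-norm. Ties have probability zero, because $y\mapsto|y-a|^r-|y-b|^r$ is strictly monotone for $a\ne b$. The discretization $\bar\xi$ equals $a_n$ when $\xi\in\Gamma_n$. The quantization error and its partial derivatives are

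$$D_r=r^{-1}\,\mathbb E\min_n\|\xi-a_n\|_r^r,\qquad \frac{\partial D_r}{\partial a_{nj}}=\mathbb E\big[\psi(a_{nj}-\xi_j)\mathbb 1_{\Gamma_n}(\xi)\big].\tag{1}$$

**Definition 1.** The discretization $\bar\xi$ is *stationary* if all derivatives in (1) vanish. Its *dispersion at level* $\delta>0$ is

$$\Delta_\delta(\bar\xi)=\frac1d\sum_{j=1}^d\mathbb P\big[|\bar\xi_j|\ge\delta\big].$$

Every minimizer of $D_r$ is stationary.

We measure policy quality by the multi-product newsvendor problem, with demand standardized to $\xi$, price $1$, and cost $1-\alpha$ for $\alpha\in(0,1)$. Let $F$ be the distribution function of $X$ and $z_\alpha$ its lower $\alpha$-quantile. Ordering $b$ instead of $z_\alpha$ loses

$$g_\alpha(b)=\int_{z_\alpha}^b(F(u)-\alpha)\,du.$$

The discretized problem orders the lower $\alpha$-quantile $b_j$ of $\bar\xi_j$. Its out-of-sample gap per product is $G_\alpha(\bar\xi)=d^{-1}\sum_jg_\alpha(b_j)$.

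If $\mathbb P[|\bar\xi_j|\ge\delta]<\min(\alpha,1-\alpha)$, then $|b_j|\le\delta$. Markov's inequality therefore gives

$$G_\alpha(\bar\xi)\ge\Big(1-\frac{\Delta_\delta(\bar\xi)}{\min(\alpha,1-\alpha)}\Big)\min_{|b|\le\delta}g_\alpha(b).\tag{2}$$

Without dispersion, the policy is thus no better than ordering the mean demand.

### 2.2. A Lower Bound on the Number of Nodes

A center can lie to the right of the mean in some coordinate only if its cell avoids the left tail of that coordinate. A small number of cells cannot do so in many coordinates at once.

**Lemma 1.** *Under Assumption 1, let $\bar\xi$ be stationary with at most $N$ nodes, and let $\delta>0$.*

1. *For every $t>-\delta$ with $q=\mathbb P[X\le-t]>0$,*
$$\Delta_\delta(\bar\xi)\le\frac{4\,\mathbb E(X-\delta)_+^{r-1}}{(t+\delta)^{r-1}q}+\frac{4\ln N}{dq}.\tag{3}$$
2. *For all $r_0\ge2$ and $\varepsilon>0$, there is a $c>0$, depending only on $r_0,\delta,\varepsilon$ and the law of $X$, such that $r\le r_0$ and $\ln N\le cd$ imply $\Delta_\delta(\bar\xi)\le\varepsilon$.*

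*Proof.* Let $A_j=\{\bar\xi_j\ge\delta\}$. We bound $\bar p=d^{-1}\sum_j\mathbb P[A_j]$. The events $\{\bar\xi_j\le-\delta\}$ obey the same bounds by symmetry.

Sum the stationarity equations for coordinate $j$ over the centers with $a_{nj}\ge\delta$. Since $\psi$ is increasing,

$$\mathbb E[\psi(\delta-\xi_j)\mathbb 1_{A_j}]\le0.\tag{4}$$

Next, let $h$ be bounded with $\mathbb Ee^{h(X)}\le1$. Jensen's inequality and independence give the standard maximal inequality

$$\sum_j\mathbb E[h(\xi_j)\mathbb 1_{A_j}]\le\mathbb E\max_n\sum_{j:a_{nj}\ge\delta}h(\xi_j)\le\ln\sum_n\prod_{j:a_{nj}\ge\delta}\mathbb Ee^{h(\xi_j)}\le\ln N.\tag{5}$$

For the first point, take $h=q/2-\mathbb 1_{(-\infty,-t]}$. Then $\mathbb Ee^{h(X)}=e^{q/2}(1-(1-e^{-1})q)\le1$, and (5) reads

$$\tfrac12qd\,\bar p\le\ln N+\sum_j\mathbb P[A_j,\ \xi_j\le-t].$$

By (4), each probability on the right is at most $(t+\delta)^{1-r}\,\mathbb E(X-\delta)_+^{r-1}$. This proves (3).

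For the second point, symmetry and continuity in $r$ give $\gamma=\min_{2\le r\le r_0}\mathbb E\psi(\delta-X)>0$. Let $f$ be the function $\psi(\delta-\cdot)$ clipped to $[-H,H]$. Given $\eta>0$, choose $H$ so that $\mathbb E|\psi(\delta-X)-f(X)|\le\eta$ for all $r\le r_0$. By (4),

$$\mathbb E\big[(\mathbb Ef(X)-f(\xi_j))\mathbb 1_{A_j}\big]\ge\gamma\,\mathbb P[A_j]-2\eta.$$

By Hoeffding's lemma, $h=\lambda(\mathbb Ef(X)-f)-\lambda^2H^2/2$ is admissible in (5) for every $\lambda>0$. Optimizing over $\lambda$ yields $\gamma\bar p\le2\eta+H\sqrt{2\ln N/d}$. Now choose first $\eta$ and then $c$ small. □

For bounded demand, the lemma shows that no order avoids the curse of dimensionality, even if the order is allowed to depend on $d$.

**Proposition 1.** *Suppose that Assumption 1 holds and $X$ is bounded. For all $\delta,\varepsilon>0$ and $\alpha\in(0,1)$, there is a $c>0$, independent of $r$ and $d$, such that every stationary discretization with at most $e^{cd}$ nodes satisfies*

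$$\Delta_\delta(\bar\xi)\le\varepsilon\qquad\text{and}\qquad G_\alpha(\bar\xi)\ge g_\alpha(0)-\varepsilon.$$

*Proof.* By scaling, assume $\operatorname{ess\,sup}|X|=1$. We may also assume $\delta<1$. Take $t=1-\delta$ in (3), so that $q>0$ does not depend on $r$. The first term is at most $4(1-\delta)^{r-1}/q$, which is below $\varepsilon/2$ once $r$ exceeds some $r_0$. The second term is at most $4c/q$. Orders $r\le r_0$ are covered by the second point of Lemma 1. The bound on the gap follows from (2) and the continuity of $g_\alpha$, after decreasing $\delta$ and $\varepsilon$. □

### 2.3. The Critical Order for Gaussian Distributions

From now on, $X$ is standard normal. Put $\nu_n=\frac n2(\ln n-1)$.

**Lemma 2.** *Uniformly for real $n\ge1$ and for $s$ in a bounded set,*

$$\ln\mathbb E(X+s)_+^n=\nu_n+s\sqrt n+O(1).$$

*Proof.* The expectation equals $\phi(s)\int_0^\infty e^{\chi(y)+sy}\,dy$, where $\chi(y)=n\ln y-y^2/2$. The function $\chi$ has its maximum $\nu_n$ at $\sqrt n$, and $\chi''(y)=-1-n/y^2$. Hence $\chi(\sqrt n+v)\le\nu_n-v^2/2$ for all $v>-\sqrt n$, and $\chi(\sqrt n+v)\ge\nu_n-v^2$ for $v\ge0$. Integrating these bounds proves the claim. □

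Let $d\to\infty$, and let $N\ge2$ and $r\ge2$ depend on $d$. We assume $\ln N=o(d)$ and define

$$L=\ln\frac d{\ln N}\to\infty,\qquad x_d=\frac{r-2L}{(2L)^{3/4}}.\tag{6}$$

**Proposition 2.** *In the Gaussian setting (6), the following holds:*

1. *If $\limsup x_d\le x$ for some $x\in[0,\infty)$, then $\Delta_\delta(\bar\xi)\to0$ for every $\delta>x^2/8$, uniformly over stationary $\bar\xi$ with at most $N$ nodes.*
2. *If $x_d\to x\in(0,\infty)$, then for large $d$ there is a stationary $\bar\xi$ with at most $N$ nodes such that each $\bar\xi_j$ takes two values $\pm s_j$ with probability $1/2$ each, and $\max_j|s_j-x^2/8|\to0$.*
3. *If $x_d\to x\in(0,\infty)$ and $N=2$, then the global minimizers of $D_r$ satisfy $\Delta_\delta(\bar\xi)\to1$ for every $0<\delta<x^2/8$.*

*Proof.* For the first point, we pass to subsequences. Bounded orders are covered by the second point of Lemma 1, so assume $n=r-1\to\infty$. We apply (3) with

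$$t=\min(\sqrt n,\sqrt{2L}-1),\qquad\kappa=\sqrt n-t.$$

Here $t\to\infty$, $\ln q=-t^2/2+O(\ln t)$, and $L\ge(t+1)^2/2$. The second term of (3) equals $4e^{-L}/q$ and therefore tends to zero.

If $\kappa>0$, then $\sqrt{2L}<\sqrt n+1$, and concavity of the square root gives $\kappa\le1+x_d(2L)^{1/4}/2$. In all cases, therefore,

$$\kappa^2\le(x^2/4+o(1))\sqrt n.$$

With $\chi$ as in Lemma 2, we have $\chi''=-2+o(1)$ between $t+\delta$ and $\sqrt n$. It follows that

$$\ln\big[(t+\delta)^nq\big]=\chi(t+\delta)+\delta t+O(\ln t)=\nu_n-\kappa^2+\delta\sqrt n+o(\sqrt n).$$

By Lemma 2, the logarithm of the first term of (3) is at most $(x^2/4-2\delta+o(1))\sqrt n$. This tends to $-\infty$ when $\delta>x^2/8$.

For the second point, we begin with two nodes in a dimension $\ell$ that satisfies $\ln\ell=L+O(1)$. For $s\ge0$ and a standard normal vector $\xi$ in $\mathbb R^\ell$, define

$$f(s)=\ell^{-1}\,\mathbb E\min\big(\|\xi-s\mathbf 1\|_r^r,\ \|\xi+s\mathbf 1\|_r^r\big).$$

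Define $\lambda$ by $1+\lambda=r/(2\ln\ell)$. Then $\lambda\sim xr^{-1/4}$, so $\lambda\in(0,1)$ for large $d$.

To bound $f$ from above, assign $\xi$ to the center whose sign agrees with the coordinate of largest modulus. That coordinate costs $||\xi_j|-s|^r$, and any other coordinate costs at most $(|\xi_j|+s)^r$. Given $\xi_j=y$, the probability that $j$ does not have the largest modulus is at most $\min(1,\ell e^{-y^2/2})\le\ell^\lambda e^{-\lambda y^2/2}$. A change of variables gives

$$\begin{aligned}f(s)&\le\mathbb E\big||X|-s\big|^r+\ell^\lambda\,\mathbb E\big[(|X|+s)^re^{-\lambda X^2/2}\big]\\&\le s^r+2\,\mathbb E(X-s)_+^r+2\ell^\lambda(1+\lambda)^{-r/2}\,\mathbb E\big(X+s\sqrt{1+\lambda}\big)_+^r.\end{aligned}$$

Moreover,

$$\ln\big[\ell^\lambda(1+\lambda)^{-r/2}\big]=\frac r2\Big(\frac\lambda{1+\lambda}-\ln(1+\lambda)\Big)=-\Big(\frac{x^2}4+o(1)\Big)\sqrt r.$$

Put $s_0=x^2/8$. For every fixed $s'\in(0,s_0)$, Lemma 2 now yields

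$$f(s_0)\le\exp\big(\nu_r-(s_0-o(1))\sqrt r\big)=o\big(\mathbb E(X-s')_+^r\big).\tag{7}$$

The function $f$ is continuous and tends to infinity with $s$, so it has a minimizer $s^*$. Since $f(s)\ge\mathbb E(X-s')_+^r$ for all $s\le s'$, the bound (7) implies $s^*\ge s_0-o(1)>0$. Hence $f'(s^*)=0$.

By permutation symmetry, the derivatives (1) at the center $s^*\mathbf 1$ share one value. By reflection, those at $-s^*\mathbf 1$ have the opposite value. As $f'(s^*)$ is $2r$ times the former value, the pair $\pm s^*\mathbf 1$ is stationary. Its two cells have probability $1/2$. The first point, applied in dimension $\ell$ with two nodes, gives $s^*\le s_0+o(1)$.

For general $N$, split the $d$ coordinates into $m=\lfloor\log_2N\rfloor$ blocks of size $\lfloor d/m\rfloor$ or $\lceil d/m\rceil$. Both sizes have logarithm $L+O(1)$. Take the Cartesian product of the stationary pairs of the blocks. The transport cost is additive over blocks, so the $2^m\le N$ Voronoi cells are products. By independence, every derivative (1) is a multiple of the corresponding derivative in one block and therefore vanishes.

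For the third point, take $\ell=d$ and $s'=\delta$. Suppose that $\min(|a_{1j}|,|a_{2j}|)<\delta$. Then either both entries are at most $\delta$ or both are at least $-\delta$. Coordinate $j$ thus contributes at least $\mathbb E(X-\delta)_+^r$ to $rD_r$. A global minimizer has $rD_r\le d\,f(s_0)$, so by (7) it has only $o(d)$ such coordinates. □

The proposition determines the best policy that a stationary point can provide.

**Corollary 1.** *In the Gaussian setting (6), fix $\alpha\ne1/2$, and let $G^*_\alpha$ be the infimum of $G_\alpha(\bar\xi)$ over stationary $\bar\xi$ with at most $N$ nodes. If $(x_d)_+\to x\le\sqrt{8|z_\alpha|}$, then*

$$G_\alpha^*\to g_\alpha\big(\operatorname{sign}(z_\alpha)\,x^2/8\big).$$

*The limit decreases strictly from $g_\alpha(0)$ at $x=0$ to zero at $x=\sqrt{8|z_\alpha|}$.*

*Proof.* The function $g_\alpha$ is strictly convex with minimum zero at $z_\alpha$. The lower bound follows from (2) and the first point of Proposition 2, letting $\delta\downarrow x^2/8$. For $x>0$, the discretization in the second point orders $b_j=\operatorname{sign}(z_\alpha)s_j$ and attains the bound. For $x=0$, the single node at the origin is stationary and attains it. □

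**Remark 1.** At a fixed order, Lemma 1 and (2) show that a vanishing gap requires $N\ge e^{cd}$. At the order

$$r=2\ln d+\sqrt{8|z_\alpha|}\,(2\ln d)^{3/4},$$

two nodes suffice. Between these extremes, the transition occurs at

$$\ln N=d\,\exp\Big(-\frac r2+\big(\sqrt{2|z_\alpha|}+o(1)\big)r^{3/4}\Big).$$

The lower bounds apply to global minimizers. We do not claim that the stationary points attaining the gap in Corollary 1 are global minimizers.

## 3. The Quasi-Newton Algorithm in High Dimensions

We now turn to the finite-time output of the algorithm of LW for standard normal $\xi$. Section 3.1 treats fixed orders, and Section 3.2 treats orders that grow with $d$.

The initial centers $u^1,\dots,u^N$ and the samples $\tilde\xi^1,\tilde\xi^2,\dots$ are independent copies of $\xi$. Initially, $S_{nj}=1$ for all $n$ and $j$. Iteration $k$ selects the center $a_n$ nearest to $\tilde\xi^k$ in the $r$-norm. For every $j$, it then performs

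$$z\leftarrow\tilde\xi^k_j-a_{nj},\qquad S_{nj}\leftarrow S_{nj}+(r-1)|z|^{r-2},\qquad a_{nj}\leftarrow a_{nj}+\psi(z)/S_{nj}.\tag{8}$$

This is the update (12)–(13) of LW. The output consists of the centers and the probabilities $p_n$ of their Voronoi cells.

For a finite set $A\subset\mathbb N$, let $a^{n,A}$ be the vector obtained from $u^n$ by applying (8) with the samples indexed by $A$, in increasing order. For deterministic $A$, its coordinates are independent copies of $y_{|A|}$, where

$$z_k=X_k-y_{k-1},\qquad S_k=S_{k-1}+(r-1)|z_k|^{r-2},\qquad y_k=y_{k-1}+\psi(z_k)/S_k.\tag{9}$$

Here $S_0=1$, and $y_0,X_1,X_2,\dots$ are independent standard normal variables. Step $k$ covers at most a fraction $1/(r-1)$ of the way to $X_k$. In particular, $y_k$ lies in the convex hull of $y_0,X_1,\dots,X_k$.

### 3.1. Fixed Orders

Constants in this subsection may depend on $r$ and $N$. We first control (9) uniformly in time, using a supermartingale argument in the manner of Robbins and Siegmund (1971).

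**Lemma 3.** *For fixed $r\ge2$, we have $y_k\to0$ almost surely and $\mathbb P[\sup_k|y_k|>t]\le Ce^{-ct^2}$ for all $t\ge0$.*

*Proof.* Let $(\mathcal F_k)$ be the natural filtration. The convex hull property gives $\mathbb E|z_k|^{4r-4}\le C(\ln(k+1))^{2r-2}$. Since $\mathbb P[|z_k|\ge1/2\mid\mathcal F_{k-1}]\ge1/2$, the variable $S_k$ stochastically dominates $1+c\operatorname{Bin}(k,1/2)$. Hence $\mathbb ES_k^{-4}\le Ck^{-4}$, and the Cauchy–Schwarz inequality yields

$$\mathbb E(y_k-y_{k-1})^2\le Ck^{-3/2}.\tag{10}$$

The conditional mean of step $k$ is

$$\mu_k=\int_0^\infty\frac{z^{r-1}}{S_{k-1}+(r-1)z^{r-2}}\big(\phi(z+y_{k-1})-\phi(z-y_{k-1})\big)\,dz.\tag{11}$$

The integrand has the sign of $-y_{k-1}$. For $u\ge0$, the function $V(y)=(|y|-u)_+^2$ satisfies $V(y+v)\le V(y)+V'(y)v+v^2$. Consequently, for every $n$,

$$V(y_k)+\sum_{l=n+1}^k|V'(y_{l-1})\mu_l|+\mathbb E\Big[\sum_{l>k}(y_l-y_{l-1})^2\,\Big|\,\mathcal F_k\Big],\qquad k\ge n,\tag{12}$$

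is a nonnegative supermartingale.

Take $u=2t$ and $n=\lceil e^{t^2}\rceil$. Except with probability $3e^{-t^2}$, all of $y_0,X_1,\dots,X_n$ lie in $[-2t,2t]$, and then so do $y_1,\dots,y_n$. The maximal inequality for (12), restricted to this event, and (10) give

$$\mathbb P\big[\sup_k|y_k|>2t+1\big]\le3e^{-t^2}+Cn^{-1/2}.$$

This proves the tail bound.

Now take $u=0$. Both (12) and its last term are nonnegative supermartingales and converge almost surely. Hence $\sum_k|y_{k-1}\mu_k|<\infty$ and $y_k^2$ converges. As $(y_k)$ is bounded, the strong law gives $S_k=O(k)$. On a path with $\lim y_k^2>0$, restricting (11) to $z\in[1,2]$ would give $\liminf k|\mu_k|>0$. This contradicts the summability. □

The relevant time scale is $e^{\Theta(\Lambda)}$, where

$$\Lambda=\begin{cases}d,&2\le r<3,\\ \big(d/\sqrt{\ln d}\big)^{2/(r-1)},&r\ge3.\end{cases}$$

**Proposition 3.** *Fix $r\ge2$ and $N\ge2$. There are $K_0\in\mathbb N$ and $c,C>0$ with the following property. Let $n^*$ be the center updated most often in the first $K_0$ iterations, and let $\tau$ be the first later iteration that updates another center. With high probability,*

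$$e^{c\Lambda}\le\tau\le e^{C\Lambda},$$

*and after every iteration $k$ with $K_0\le k<\tau$,*

$$e^{-C\Lambda}\le1-p_{n^*}\le e^{-c\Lambda}.\tag{13}$$

*Proof.* We first show that a leading center emerges. Put $M(y)=\mathbb E|X-y|^r$ and $M_k=\mathbb EM(y_k)$. By Lemma 3, $M_k\to M(0)$, while $M_0=2^{r/2}M(0)$. Thus $M^*=\max_kM_k$ is attained at a last index $k^*$. There is also a $\gamma>0$ such that each $M_k$ either equals $M^*$ or is at most $M^*-4\gamma$. Set $K_0=Nk^*+1$.

With high probability, $d^{-1}\|\tilde\xi^k-a^{n,A}\|_r^r$ is within $\gamma$ of $M_{|A|}$ for all $k\le K_0$, all $n$, and all $A\subseteq[k-1]$. Some center receives $k^*+1$ updates by iteration $K_0$. Consider the first iteration at which this happens. The winning distance is at least $(M^*-\gamma)d$, so every other center has an update count $m$ with $M_m=M^*$. The winner afterwards has distance at most $(M^*-3\gamma)d$ and wins all remaining iterations up to $K_0$. It is therefore $n^*$.

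With high probability, the first $K_0$ samples are thus assigned according to a partition $(A_n)$ with $|A_{n^*}|>k^*$ and $M_{|A_n|}=M^*$ for $n\ne n^*$. There are finitely many such partitions. We may therefore fix one deterministically, without conditioning on its occurrence. For $n\ne n^*$ and $k\ge K_0$, put

$$a=a^{n,A_n},\qquad b^k=a^{n^*,\,A_{n^*}\cup\{K_0+1,\dots,k\}},\qquad B_j=1+|a_j|+\sup_k|b_j^k|.$$

Let $p=2r$ if $r\ge3$, and $p=\max(2r,2/(3-r))$ otherwise. With high probability, the following statements hold:

- (a) $\sum_j(M(a_j)-M(b_j^k))\ge3\gamma d$ for all $k\ge K_0$.
- (b) $\sum_jB_j^p\le Cd$ and $\max_jB_j\le C\sqrt{\ln d}$.
- (c) Some $j$ satisfies $a_j\ge c\sqrt{\ln d}$ and $\sup_k|b_j^k|\le C$.

For (a), use Lemma 3 to choose $k_1$ with $\mathbb E\sup_{k\ge k_1}M(y_k)\le M(0)+\gamma/2$. Then apply the law of large numbers to $M(a_j)$, to this supremum, and to the finitely many smaller update counts. Statement (b) follows from the tail bound in Lemma 3. For (c), note that $a$ and $(b^k)_k$ are independent. The convex hull property gives $\mathbb P[a_j\ge u]\ge\Phi(-u)^{K_0+1}$, which exceeds $d^{-1/2}$ for $u=c\sqrt{\ln d}$ with $c$ small.

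Now regard $a$ and $b=b^k$ as fixed vectors satisfying (a)–(c). Let $h(\zeta)=\|\zeta-a\|_r^r-\|\zeta-b\|_r^r$. We claim that

$$e^{-C\Lambda}\le\mathbb P[h(\xi)<0]\le\mathbb P[h(\xi)\le0]\le e^{-c\Lambda}.\tag{14}$$

By (a) and (b), $h(\xi)$ has mean at least $3\gamma d$ and variance $O(d)$. Hence the set

$$\mathcal G=\Big\{\zeta:\ h(\zeta)\ge2\gamma d,\ \sum_j|\zeta_j|^{2r-2}\le Cd\Big\}$$

has probability at least $1/2$. We also have $|\partial_jh(\zeta)|\le CB_j(|\zeta_j|+B_j)^{r-2}$. For $\zeta\in\mathcal G$ and $\|v\|_2\le t$, the Cauchy–Schwarz inequality then gives

$$|h(\zeta+v)-h(\zeta)|\le Ct\sqrt d+C\sum_jB_j|v_j|^{r-1}.$$

By (b) and Hölder's inequality, the last sum is at most $Cd^{(3-r)/2}t^{r-1}$ for $r<3$ and at most $C\sqrt{\ln d}\,t^{r-1}$ for $r\ge3$. With $t=\varepsilon\sqrt\Lambda$, the right side is at most $C(\varepsilon+\varepsilon^{r-1})d$. For small $\varepsilon$, the function $h$ is thus positive on the Euclidean $t$-neighborhood of $\mathcal G$.

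The Gaussian isoperimetric inequality (Borell 1975) implies that the $t$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-t^2/2}$. This proves the upper bound in (14).

For the lower bound with $r<3$, statements (a) and (b) imply

$$3\gamma d\le C\sum_jB_j^{r-1}|a_j-b_j|\le Cd^{1-1/r}\|a-b\|_r.$$

By the triangle inequality, $h<0$ on a cube $a+[-c,c]^d$. Since $\|a\|_2^2\le Cd$, this cube has probability at least $e^{-Cd}$.

For $r\ge3$, take $j$ from (c). With probability at least $1/2$, independently of $\xi_j$, the other coordinates contribute at most $Cd$ to $h(\xi)$. Let $t=C'\sqrt\Lambda$, which exceeds $2a_j$ for large $d$. On the event $\xi_j\ge t$, coordinate $j$ contributes at most

$$-r(a_j-b_j)(t/2)^{r-1}\le-c\,(C')^{r-1}d.$$

For large $C'$, we obtain $\mathbb P[h(\xi)<0]\ge\Phi(-t)/2\ge e^{-C\Lambda}$. This proves (14).

Before iteration $\tau$, the actual centers are the vectors $a$ and $b^k$ of the realized partition. A union bound over $n\ne n^*$ therefore gives (13).

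Given the past and $\tau>k\ge K_0$, the probability of $\tau=k+1$ is the current value of $1-p_{n^*}$. It follows that

$$\mathbb P[\tau\le T]\le Te^{-c\Lambda}+o(1),\qquad\mathbb P[\tau>K_0+T]\le(1-e^{-C\Lambda})^T+o(1).$$

Halving $c$ and increasing $C$ gives the bounds on $\tau$. □

**Remark 2.** At every fixed order, any polynomial number $K\ge K_0$ of iterations thus yields what is effectively a single scenario. Orders above three shorten this phase, because one large coordinate of a sample is then enough to reach an idle center.

### 3.2. Growing Orders

For large $r$, distances are dominated by coordinates in which a sample and a center are far apart. In such a coordinate, the recursion reacts only to record values.

Fix $m\ge0$, and let $X'$ be a further independent standard normal variable. Put

$$U=\frac{X'-y_0}{\sqrt2},\qquad V=\frac{X'+y_0}{\sqrt2},\qquad\Xi=(V,X_1,\dots,X_m),\qquad Q=\frac{|X'-y_m|^r}{(\sqrt2|U|)^r}.$$

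Then $U$ is standard normal and independent of $\Xi$. Let $R$ be the number of upper records of the sequence $\operatorname{sign}(U)X_1,\dots,\operatorname{sign}(U)X_m$.

**Lemma 4.** *For fixed $m$, the following holds:*

1. *There is a $C$, independent of $r\ge2$, with $|X'-y_m|^r\le\big(\sqrt2\max(|U|,1)\big)^re^{C(1+\|\Xi\|_2)}$.*
2. *Fix $\operatorname{sign}(U)$ and $\Xi$, with distinct $X_1,\dots,X_m$. If $|U|\to\infty$ and $U/r\to0$, then $Q\to e^{-R/2}$.*

*Proof.* The convex hull property gives $|z_l|\le|U|+2\|\Xi\|_2$. Hence

$$|y_l-y_0|\le\frac{m(|U|+2\|\Xi\|_2)}{r-1},\qquad l\le m,\tag{15}$$

which implies the first point.

For the second point, assume $U>0$ by symmetry. By (15), $z_l=(U-V)/\sqrt2+X_l+o(1)\to\infty$. Since $r/U\to\infty$, we have $(z_l/z_i)^{r-2}\to\infty$ whenever $X_l>X_i$. Thus $(r-1)z_l^{r-2}/S_l$ tends to one if $X_l$ is a record and to zero otherwise. Summing the steps gives

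$$X'-y_m=\sqrt2\,U\Big(1-\frac{R+o(1)}{2r}\Big),$$

and the claim follows. □

For an i.i.d. sequence with a continuous law, the record indicators are independent with means $1,1/2,1/3,\dots$ (Rényi 1962). Therefore,

$$\theta_m(\beta):=\mathbb Ee^{-\beta R/2}=\prod_{l=1}^m\Big(1-\frac{1-e^{-\beta/2}}l\Big).$$

These numbers define an urn scheme for each $\beta\in[0,1)$. Let $(w_i)$ be a Poisson process on $(0,\infty)$ with intensity $w^{-2}dw$, and put $W=\|(w_i)_i\|_{1/\beta}$. For $\beta>0$, the variable $W^{1/\beta}$ is positive and $\beta$-stable. For $\beta=0$, the variable $W=\max_iw_i$ is Fréchet. In both cases, $W$ has a continuous law with support $[0,\infty)$.

The urn starts with counts $m=(0,\dots,0)\in\mathbb Z^N$. Each draw increases $m_n$ by one with probability

$$\pi_n(m)=\mathbb P\big[\theta_{m_n}(\beta)W_n<\theta_{m_l}(\beta)W_l\ \text{ for all }l\ne n\big]>0,$$

where $W_1,\dots,W_N$ are independent copies of $W$.

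To compare policies, we average the gap over critical fractiles. Let $\bar F_j$ be the distribution function of $\bar\xi_j$. Since $u<b_j$ is equivalent to $\bar F_j(u)<\alpha$, Fubini's theorem gives

$$\bar G:=\int_0^1G_\alpha(\bar\xi)\,d\alpha=\frac1{2d}\sum_j\int(\bar F_j-\Phi)^2\,du.\tag{16}$$

As $\int\Phi(1-\Phi)\,du=1/\sqrt\pi$, an equally weighted Monte Carlo sample of size $N$ has $\mathbb E\bar G=1/(2\sqrt\pi N)$.

**Proposition 4.** *Fix $N\ge2$ and $K\ge1$. Let $d\to\infty$ and $r\to\infty$ with $2\ln d/r\to\beta\in[0,\infty]$. After $K$ iterations, the following holds:*

1. *We have $\bar G-(2\sqrt\pi)^{-1}\sum_np_n^2\to0$ in probability. In particular, $\bar G$ is asymptotically at least the Monte Carlo value.*
2. *If $\beta\ge1$, then $\max_np_n\to1$ in probability.*
3. *If $\beta<1$, then $(p_n)_n$ converges in distribution to $(\pi_n(m))_n$, where $m$ is the state of the urn after $K$ draws. For $\beta=0$, the limit is $(1/N,\dots,1/N)$.*

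*Proof.* By the step bound following (9), $\mathbb E\|a_n-u^n\|_1\le Cd/r$. Moving the atoms back to $u^n$ while keeping their probabilities changes (16) by at most $d^{-1}\sum_n\|a_n-u^n\|_1$. After this move, (16) equals

$$\frac12\sum_{n,l}p_np_l\,\frac1d\sum_j\int\big(\mathbb 1_{\{u_j^n\le v\}}-\Phi(v)\big)\big(\mathbb 1_{\{u_j^l\le v\}}-\Phi(v)\big)\,dv.$$

The averages over $j$ tend to $1/\sqrt\pi$ for $n=l$ and to zero otherwise. Since $\sum_np_n^2\ge1/N$, this proves the first point.

For the other points, define $t$ by $d\,\mathbb P[|X|>t]=1$. Then $t^2\sim2\ln d$, $2d\phi(t)\sim t$, and $\beta_d:=t^2/r\to\beta$. We use $\tilde\xi^{K+1}$ and $\tilde\xi^{K+2}$ as test samples that trigger no update. For $k\le K+2$, $n\in[N]$, and $A\subseteq[\min(k-1,K)]$, write

$$Z(k,n,A)=\frac{\|\tilde\xi^k-a^{n,A}\|_r^r}{(\sqrt2\,t)^r}=\sum_j\Big(\frac{|U_j|}t\Big)^rQ_j.\tag{17}$$

Here $U_j=(\tilde\xi_j^k-u_j^n)/\sqrt2$, and $Q_j$ is the ratio from Lemma 4 with $m=|A|$. These finitely many variables determine all assignments. The substitution $|X|=t-v/t$ gives

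$$\sigma_d:=d\,\mathbb E\big[(|X|/t)^r\mathbb 1_{\{|X|\le t\}}\big]=\frac{2d\phi(t)}t\int_0^{t^2}\Big(1-\frac v{t^2}\Big)^re^{v-v^2/(2t^2)}\,dv.\tag{18}$$

*Case $\beta\ge1$.* The integrand in (18) tends to $e^{v(1-1/\beta)}$, so $\sigma_d\to\infty$ by Fatou's lemma. We split (17) into three parts and bound the summands by the first point of Lemma 4.

The number of terms with $|U_j|>t$ has mean one. Since $\max_j|U_j|=t+O_{\mathbb P}(1/t)$ and $r=O(t^2)$, their sum is $O_{\mathbb P}(1)$.

The terms with $|U_j|\le1$ have expected sum at most $Cdt^{-r}$. This is $o(\sigma_d)$, because $\sigma_d\ge d(2/t)^r\,\mathbb P[2\le|X|\le3]$.

The sum of the remaining terms has variance at most $C\sigma_d$. Its mean is $\sigma_d$ times the expectation of $Q\mathbb 1_{\{|U|>1\}}$ when $|U|$ has density proportional to $u^r\phi(u)$ on $[0,t]$. Under this density, $|U|\to\infty$ in probability and $\mathbb EU^2\le r+1$. By Lemma 4 and dominated convergence, that expectation tends to $\theta_{|A|}(1)$.

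Consequently, $Z(k,n,A)/\sigma_d\to\theta_{|A|}(1)$ in probability. The limit decreases strictly in $|A|$. With high probability, the winner of the first iteration therefore wins all later samples, including the test samples. The expected probability of its cell tends to one, which proves the second point.

*Case $\beta<1$.* Put $w_j=(|U_j|/t)^{t^2}$, so that $Z=\sum_jw_j^{1/\beta_d}Q_j$. The Gaussian tail expansion gives $d\,\mathbb P[w_j>\varepsilon]\to1/\varepsilon$ for each $\varepsilon>0$.

For two different pairs $(k,n)$, the corresponding variables $U_j,U_j'$ have correlation $0$ or $1/2$. Both $U_j+U_j'$ and $U_j-U_j'$ then have variance at most three. Hence

$$\mathbb P[w_j>\varepsilon,\ w_j'>\varepsilon]\le d^{-4/3+o(1)}=o(1/d).$$

Mark each $w_j$ with $\operatorname{sign}(U_j)$, with $V_j$, and with the $j$-th coordinates of the earlier training samples. These marks are independent of $w_j$. By the Poisson limit theorem for rare events, the marked point sets of the different pairs converge jointly to independent Poisson processes with intensity $w^{-2}dw$ and i.i.d. marks. At points with $w_j>\varepsilon$, we have $|U_j|\sim t=O(\sqrt r)$ in probability. Lemma 4 therefore allows us to replace $Q_j$ by $e^{-R_j/2}$ at these points.

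For $\varepsilon<1$, the condition $w_j\le\varepsilon$ corresponds in (18) to $v\ge v_\varepsilon$, where $v_\varepsilon\to\ln(1/\varepsilon)$. The sum $Z_\varepsilon$ of these terms satisfies

$$\mathbb EZ_\varepsilon\le Cdt^{-r}+C\int_{v_\varepsilon}^\infty e^{-v(1/\beta_d-1)}\,dv.$$

Since $(dt^{-r})^{\beta_d}\le dt^{-t^2}\to0$, Jensen's inequality gives $\limsup\mathbb EZ_\varepsilon^{\beta_d}\le C\varepsilon^{1-\beta}$. Removing these terms changes $Z^{\beta_d}$ by at most $Z_\varepsilon^{\beta_d}$. Letting $\varepsilon\downarrow0$, we obtain the joint convergence in distribution

$$Z(k,n,A)^{\beta_d}\ \Rightarrow\ \big\|(w_ie^{-\beta R_i/2})_i\big\|_{1/\beta}.$$

The points $w_ie^{-\beta R_i/2}$ form a Poisson process with intensity $\theta_{|A|}(\beta)w^{-2}dw$. The limit is thus distributed as $\theta_{|A|}(\beta)W$, and limits that belong to different pairs $(k,n)$ are independent.

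A prescribed sequence of winners involves exactly one set $A$ for each pair $(k,n)$, and ties between the limits have probability zero. Let $E$ be the event that the first $K$ winners form a given sequence. Let $m$ be its counts and $\rho$ its probability under the urn. Using zero, one, or two test samples gives

$$\mathbb E[\mathbb 1_E\,p_n^i]\to\rho\,\pi_n(m)^i,\qquad i=0,1,2.$$

Hence $\mathbb P[E]\to\rho$ and $\mathbb E[\mathbb 1_E(p_n-\pi_n(m))^2]\to0$, which proves the convergence. For $\beta=0$, all $\theta_m(0)$ equal one, so $\pi_n(m)=1/N$. □

## 4. Conclusion

Whether a high Wasserstein order can replace a large number of nodes depends on the tails. For independent, identically distributed coordinates that are symmetric and bounded, stationary discretizations need exponentially many nodes at every order. For Gaussian coordinates, dispersion becomes possible at the order $2\ln(d/\ln N)$, and suitable stationary points then improve the newsvendor policy as LW conjectured.

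With fixed numbers of nodes and iterations, the quasi-Newton algorithm benefits from growing orders for a different reason. Its centers barely move, and orders beyond $(2+\varepsilon)\ln d$ prevent one cell from absorbing all the probability. For $r\gg\ln d$, the algorithm asymptotically returns its initial Monte Carlo sample with equal weights.

The Gaussian results are asymptotic in $d$ and concern the discretization of a single stage. Correlated coordinates and the transition probabilities of multi-stage lattices remain to be studied. It also remains open whether global minimizers can attain the gap in Corollary 1 for $x>0$.

## References

Bally V, Pagès G (2003) A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9(6):1003–1049.

Ben Arous G, Bogachev LV, Molchanov SA (2005) Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132:579–612.

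Borell C (1975) The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30:207–216.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions* (Springer).

Lederman RR, Silva-Sánchez D, Chen Z, Mordant G, Balanov A, Bendory T (2026) The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Löhndorf N (2016) An empirical analysis of scenario generation methods for stochastic optimization. *European Journal of Operational Research* 255(1):121–132.

Löhndorf N, Wozabal D (preprint) A quasi-Newton algorithm for optimal discretization of Markov processes.

MacQueen J (1967) Some methods for classification and analysis of multivariate observations. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 281–297.

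Newman CM, Rinott Y (1985) Nearest neighbors and Voronoi volumes in high-dimensional point processes with various distance functions. *Advances in Applied Probability* 17(4):794–809.

Pronzato L, Zhigljavsky A (2026) Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568.

Radovanović M, Nanopoulos A, Ivanović M (2010) Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11:2487–2531.

Rényi A (1962) Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont* 8:7–13.

Robbins H, Siegmund D (1971) A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 233–257 (Academic Press).

Rumelhart DE, Zipser D (1985) Feature discovery by competitive learning. *Cognitive Science* 9(1):75–112.

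Sagna A (2007) Universal $L^s$-rate-optimality of $L^r$-optimal quantizers by dilatation and contraction. arXiv:0707.1808.

Schlather M (2001) Limit distributions of norms of vectors of positive i.i.d. random variables. *Annals of Probability* 29(2):862–881.
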